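# CUT-BALANCED GRIDS AND THE SHARPNESS OF ERROR BOUNDS FOR SEPARABLE NONLINEAR NETWORKS

Claude

*Autonomous unpublished manuscript*

## Abstract

When a separable convex network problem is solved by piecewise-linear approximation, the optimality gap is at most the sum of the interpolation errors of the arcs. We ask for which arc-dependent grid sizes this bound has the right order. For strictly convex quadratic costs on a bridgeless network with $n$ arcs, the bound is compared with the largest gap that the grid sizes allow. The worst ratio over all such costs lies between $B/4$ and $O(B\log^{3/2}n)$, where $B$ measures the imbalance of the grid and is computed from minimum cuts. Every grid can be trimmed to have $B=1$. For planar networks with $B=1$, the worst ratio has exact order $\sqrt{\log n}$. For general linear constraints with $B=1$, it can be of order $\sqrt n$. The main step is a theorem on vector-valued nowhere-zero flows with approximately prescribed magnitudes. It also shows that, for arbitrary convex costs on a balanced grid away from the simple bounds, a bound computed from three function values per arc is within $O(\log^2 n)$ of the best that those values permit.

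## 1. Introduction

The problem studied here is

$$\min_x\ f(x)=\sum_{i=1}^n f_i(x_i)\qquad\text{s.t.}\quad Ax=b,\quad \ell\le x\le u, \tag{1.1}$$

where the $f_i$ are continuous and convex, and $A$ is the incidence matrix of a connected network with $m\ge2$ nodes and $n$ arcs. We exclude loops, whose flows can be optimized separately, and bridges, whose flows are fixed by $b$. The optimal value is denoted by $z^{**}$.

The implicit grid method of [Kamesam and Meyer 82] takes a feasible *anchor* $\bar x$ and a *grid vector* $\lambda>0$. It replaces each $f_i$ by its interpolant $\hat f_i$ at the points $\bar x_i+k\lambda_i$ ($k$ an integer) and at the bounds. We call the resulting problem $AP(\bar x,\lambda)$. Any solution $x^*$ of it satisfies

$$f(x^*)-z^{**}\ \le\ \sum_i\max\,(\hat f_i-f_i). \tag{1.2}$$

Estimates of this form underlie both the convergence rate and the lower bounding technique of that paper. A distinguishing feature of the method is that $\lambda_i$ may vary from arc to arc.

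The right side of (1.2) takes no account of the network. It allows every arc to commit its largest error at once, although the deviations of the flows must satisfy conservation. This suggests the following question:

*For which networks and grid vectors does (1.2) have the right order, whatever the costs?*

Call $\lambda$ *balanced* if no arc of a cut has a grid size greater than the total grid size of the other arcs of that cut. For quadratic costs we show that approximate balance is necessary, and that it is sufficient up to a factor $O(\log^{3/2}n)$ (Theorem 6.2). This factor cannot be replaced by a constant. For planar networks its exact order is $\sqrt{\log n}$ (Theorem 6.2 and Proposition 7.1). Theorem 6.3 gives a consequence for general convex costs.

## 2. Review of Previous Work

Bounds of type (1.2) appear in [Thakur 78] and, for local approximations, in [Kao and Meyer 81]. [Meyer 80] obtains bounds from function values alone. [Hochbaum and Shanthikumar 90] bounds the distance from a grid solution to an optimal solution. For given quadratic costs, the worst-case gap is the maximum of a convex quadratic over a box (see Section 4). The method of [Nesterov 98] estimates such a maximum numerically, but does not relate it to (1.2) or to the cuts of the network.

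When all $\lambda_i$ are equal, our question is answered by the theory of nowhere-zero flows. The 6-flow theorem of [Seymour 81] gives a circulation with $\lambda_i/6\le|z_i|\le5\lambda_i/6$ on every arc, which makes (1.2) sharp within a factor $9/5$. Flows of unit vectors are studied in [Thomassen 14]. [Beck, et al 13] counts nowhere-zero flows with individual capacities, and [Chandrasekaran, et al 25] optimizes nowhere-zero flows with costs. In these works the required minimum magnitude is the same on every arc.

For unequal magnitudes, the closest result known to us is the sums of circuits theorem of [Seymour 79]. For balanced grids it yields a factor of order $\sqrt{\lambda_{\max}/\lambda_{\min}}$, and an elementary argument yields $\sqrt n$. We know of no earlier polylogarithmic bound for general networks.

The analogous question for potential differences is that of embedding a metric in Euclidean space [Bourgain 85], [Linial, et al 95]. Our planar results are obtained by planar duality from [Rao 99] and from the example of [Newman and Rabinovich 03]. A nonplanar network has no dual graph, and the main contribution of this paper is the treatment of that case. For it we use the localization of electrical flows, discovered by [Schild, et al 18] and sharpened by [Gurel-Gurevich, et al 26].

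## 3. Solution Methodology

We first express the worst-case gap as a maximum over circulations. We then show that the factor by which (1.2) can exceed it equals, within absolute constants, the distortion with which $\lambda$ can be realized by the lengths of a vector-valued circulation. These two steps hold for general linear constraints.

The network enters in the third step. We decompose $\lambda$ into cycles and split each cycle into the arcs of one size class and the rest. The two parts create opposite node imbalances. Their electrical energy is therefore an interaction between two disjoint sets of arcs, and localization bounds such interactions.

## 4. The Worst-Case Error of a Grid

A *circulation* is a vector $z$ with $Az=0$. In this section and the next, $A$ may be any matrix for which no coordinate vanishes on all circulations.

Consider the data fitting costs $f_i(x_i)=\frac12q_i(x_i-p_i)^2$, with $q_i>0$. Put

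$$\varepsilon(q,\lambda)=\frac18\sum_i q_i\lambda_i^2,\qquad W(q,\lambda)=\max_{Az=0}\ \frac12\sum_i q_i|z_i|\,(\lambda_i-|z_i|).$$

The first quantity is the right side of (1.2) when every variable has at least one full segment. The second is the true worst case.

**4.1 Proposition:** For these costs, every solution $x^*$ of every problem $AP(\bar x,\lambda)$ satisfies $f(x^*)-z^{**}\le W(q,\lambda)$. If the bounds $\ell,u$ are absent, or far enough from the optimal solution, then some feasible $\bar x$ solves $AP(\bar x,\lambda)$ and has $f(\bar x)-z^{**}=W(q,\lambda)$.

**Proof:** Let $x^{**}$ solve (1.1), and let $z=x^{**}-x^*$. The slope of a segment of $\hat f_i$ is the derivative of $f_i$ at the midpoint of that segment. Hence the one-sided slopes of $\hat f_i$ at $x_i^*$ are within $q_i\lambda_i/2$ of $f_i'(x_i^*)$. The derivative of $\hat f$ at $x^*$ in direction $z$ is nonnegative, so

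$$f(x^*)-z^{**}=-\nabla f(x^*)^Tz-\tfrac12\sum q_iz_i^2\le\tfrac12\sum q_i(\lambda_i|z_i|-z_i^2)\le W.$$

For the second claim, let $\langle s,z\rangle_q=\sum q_is_iz_i$, and let $P$ be the corresponding orthogonal projection onto the circulations. Then

$$W=\max_{|s_i|\le\lambda_i/2}\ \max_{Az=0}\left(\langle s,z\rangle_q-\tfrac12\|z\|_q^2\right)=\max_{|s_i|\le\lambda_i/2}\tfrac12\|Ps\|_q^2 .$$

Choose a maximizing $s$ and put $\bar x=x^{**}+Ps$. Since $\nabla f(x^{**})^Tz=0$ for all circulations $z$, we have $f(\bar x)-z^{**}=W$. For the grid anchored at $\bar x$, the derivative of $\hat f$ at $\bar x$ along a circulation $z$ is $\langle s,z\rangle_q+\frac12\sum q_i\lambda_i|z_i|\ge0$. Thus $\bar x$ solves $AP(\bar x,\lambda)$. ▲

We define the *overestimation factor* of the grid as

$$\Gamma(\lambda)=\sup_{q>0}\ \frac{\varepsilon(q,\lambda)}{W(q,\lambda)} .$$

The *trimmed grid* $r$ and the *imbalance* $B$ are given by

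$$r_i=\max\{z_i:\ Az=0,\ |z_k|\le\lambda_k\text{ for all }k\},\qquad B(\lambda)=\max_i\ \lambda_i/r_i .$$

The boxes $[-\lambda,\lambda]$ and $[-r,r]$ contain the same circulations, so $B(r)=1$.

For a network, let $\kappa_i$ be the least total grid size of a cut separating the ends of arc $i$, with arc directions ignored. The max-flow min-cut theorem gives

$$r_i=\min\{\lambda_i,\ \kappa_i-\lambda_i\}. \tag{4.1}$$

Thus $B(\lambda)=1$ exactly when $\lambda$ is balanced.

## 5. Vector Circulations

A *vector circulation* is a family $Z_1,\dots,Z_n$ in a finite-dimensional Euclidean space such that $\sum_iA_{ji}Z_i=0$ for every row $j$. Let $D(\lambda)$ be the least $d\ge1$ for which some vector circulation satisfies

$$\lambda_i/d\ \le\ \|Z_i\|\ \le\ \lambda_i\qquad(i=1,\dots,n). \tag{5.1}$$

The component of such a family along any unit vector is a circulation in $[-\lambda,\lambda]$, so $\|Z_i\|\le r_i$. Together with $\lambda/B\le r\le\lambda$, this gives

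$$B(\lambda)\ \le\ D(\lambda)\ \le\ B(\lambda)\,D(r). \tag{5.2}$$

For a circulation $z$ we write $t_i=z_i/\lambda_i$. A pair of nonnegative vectors $(w,v)$ is called *valid* if

$$\sum_i w_it_i^2\le\sum_i v_it_i^2\qquad\text{for every circulation.} \tag{5.3}$$

The following lemma is the flow version of the duality for Euclidean distortion in [Linial, et al 95]. It also shows that the least $d$ is attained.

**5.1 Lemma:** For $d\ge1$, condition (5.1) can be met if and only if every valid pair has $\sum w_i\le d^2\sum v_i$.

**Proof:** If (5.1) holds, apply (5.3) to each coordinate of $Z$ and add.

Conversely, the vectors $(\|Z_i\|^2/\lambda_i^2)_i$ form the convex cone generated by the vectors $(t_i^2)_i$ with $\sum t_i^2=1$. These generators form a compact subset of the unit simplex, so the cone is closed. If it misses the box $[d^{-2},1]^n$, some linear form $y$ is nonpositive on the cone and positive on the box. The positive and negative parts of $y$ then form a valid pair $(w,v)$ with $d^{-2}\sum w_i>\sum v_i$. ▲

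**5.2 Proposition:** $\ \frac14D(\lambda)\le\Gamma(\lambda)\le\frac\pi2D(\lambda)$.

**Proof:** Take $Z$ satisfying (5.1) with $d=D$, and put $\sigma_i=\|Z_i\|/\lambda_i\in[1/D,1]$. Let $\gamma$ be a standard Gaussian vector and $z_i=\langle Z_i,\gamma\rangle/\sqrt{2\pi}$. Then $z$ is a circulation, and

$$\mathbb E\,(|t_i|-t_i^2)=\frac{\sigma_i}{\pi}-\frac{\sigma_i^2}{2\pi}\ge\frac1{2\pi D}.$$

Hence $W\ge\sum q_i\lambda_i^2/(4\pi D)$, which is the upper bound.

By Lemma 5.1, there are valid pairs with $\sum w_i=1$ and $\sum v_i=d^{-2}$, where $d$ is arbitrarily close to $D$. Increasing $v$ slightly, we may take $v>0$. Define $q$ by $q_i\lambda_i^2=w_i+dv_i$, so that $\varepsilon\ge1/8$. For a circulation let $S=\sum v_it_i^2$. By the Cauchy–Schwarz inequality and (5.3),

$$\sum_i(w_i+dv_i)(|t_i|-t_i^2)\le\sum w_i|t_i|+d\sum v_i|t_i|-dS\le2\sqrt S-dS\le\frac1d .$$

Thus $W\le1/(2d)$ and $\Gamma\ge d/4$. ▲

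## 6. Error Bounds for Networks

From now on, except in Proposition 7.2, $A$ is the incidence matrix of a connected network without loops or bridges.

**6.1 Theorem:** If $\lambda$ is balanced, then

$$D(\lambda)\ \le\ 17\,(\ln m)\sqrt{\log_2(32n)} .$$

**Proof:** See Appendix.

Thus the obvious necessary condition on cuts suffices for prescribing the magnitudes of a vector flow to within a polylogarithmic factor, however widely those magnitudes vary.

**6.2 Theorem:** For every grid vector $\lambda>0$,

$$\tfrac14B(\lambda)\ \le\ \Gamma(\lambda)\ \le\ 27\,B(\lambda)\,(\ln m)\sqrt{\log_2(32n)} .$$

If the network is planar, then $\Gamma(\lambda)\le C\,B(\lambda)\sqrt{\ln n}$ for an absolute constant $C$.

**Proof:** The first assertion follows from Proposition 5.2, (5.2), and Theorem 6.1 applied to $r$.

For a planar network, give the dual edge of arc $i$ the length $r_i$. Cycles of the dual graph are cuts of the network, and $r$ is balanced, so every dual edge is a shortest path between its ends.

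By [Rao 99], the shortest path metric of an edge-weighted planar graph with at most $n$ vertices has a nonexpansive Euclidean embedding $X$ that shrinks distances by a factor at most $O(\sqrt{\ln n})$. Apply this to the dual graph. Let $Z_i$ be the value of $X$ on the face to the left of arc $i$ minus its value on the face to the right. These differences cancel around each node, so $Z$ is a vector circulation and $D(r)=O(\sqrt{\ln n})$. ▲

We next drop the assumption of quadratic costs. Suppose that each $f_i$ has been evaluated at $\bar x_i$ and $\bar x_i\pm\lambda_i$, as in a two-segment method. Let $c_i^-\le c_i^+$ be the two secant slopes, and put

$$\Delta_i=(c_i^+-c_i^-)\lambda_i,\qquad\Delta=\sum_i\Delta_i .$$

Call a separable convex objective $g$ *consistent* if its terms take these $3n$ values. Let $G$ be the supremum, over consistent $g$, of the optimality gap of $\bar x$. Then $G$ is the best bound on the gap that can be deduced from these values.

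**6.3 Theorem:** Suppose that $\ell\le\bar x-\lambda$, that $\bar x+\lambda\le u$, and that $\bar x$ solves $AP(\bar x,\lambda)$. Then

$$\frac{\Delta}{4D(\lambda)\sqrt{\pi\ln(2n)}}\ \le\ G\ \le\ \Delta .$$

In particular, if $\lambda$ is balanced, then $\Delta$ is within a factor $O(\log^2n)$ of $G$.

**Proof:** Let $h_i(z_i)=\max\{c_i^-z_i,\ c_i^+z_i\}$. Optimality of $\bar x$ gives $\sum h_i(z_i)\ge0$ for all circulations. For consistent $g$, convexity gives

$$g_i(\bar x_i+z_i)-g_i(\bar x_i)\ge h_i(z_i)-\Delta_i .$$

Indeed, the left side is at least $c_i^-z_i$ for $0\le z_i\le\lambda_i$ and at least $c_i^+z_i$ for $z_i\ge\lambda_i$, and the case $z_i<0$ is symmetric. Adding over $i$ proves $G\le\Delta$.

For the lower bound, take $Z$ satisfying (5.1) with $d=D$, and let $z_i=\langle Z_i,\gamma\rangle$ with $\gamma$ standard Gaussian. Then

$$\mathbb E\sum\Delta_i|t_i|\ge\sqrt{2/\pi}\;\Delta/D,\qquad\mathbb E\max_i|t_i|\le\sqrt{2\ln(2n)} .$$

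So some nonzero outcome satisfies

$$\sum\Delta_i|t_i|\ \ge\ \frac{\Delta\,\max_i|t_i|}{D\sqrt{\pi\ln(2n)}} .$$

Scale this circulation so that $\max|t_i|=1/2$, and choose its sign so that $\sum(c_i^-+c_i^+)z_i\le0$.

If $z_i\ge0$, let $g_i$ follow the left secant line up to $\bar x_i+z_i$, and then continue linearly through the given value at $\bar x_i+\lambda_i$. If $z_i<0$, use the mirror construction with the right secant line. Each $g_i$ is convex, $g$ is consistent, and $\bar x+z$ is feasible. Finally,

$$g(\bar x)-g(\bar x+z)=-\tfrac12\sum(c_i^-+c_i^+)z_i+\tfrac12\sum\Delta_i|t_i|\ \ge\ \frac{\Delta}{4D\sqrt{\pi\ln(2n)}}.\qquad▲$$

### 6.4 Computational Aspects

All the numbers $\kappa_i$ in (4.1) can be found by $m-1$ maximum flow computations [Gomory and Hu 61]. Replacing $\lambda$ by $r$ leaves the feasible set of a two-segment subproblem unchanged. By convexity, it does not increase any $\Delta_i$.

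The quantities $B$, $D$ and $\Gamma$ do not change when $\lambda$ is multiplied by a scalar. In the implicit grid method, which contracts all grid sizes by a common factor, it is therefore enough to trim the initial grid.

## 7. Examples

The first example shows that balance does not give a constant factor. It is a flow counterpart of the diamond graphs of [Newman and Rabinovich 03].

**7.1 Proposition:** For every $k\ge1$ there is a planar network with $n=(4^{k+1}+2)/3$ arcs and a balanced grid for which

$$\Gamma(\lambda)\ \ge\ \tfrac14\sqrt{k+1}\ \ge\ \tfrac14\sqrt{\log_4n}.$$

**Proof:** Begin with a directed cycle of two arcs of grid size 1, one *ordinary* arc and one *return* arc. At stage $j=1,\dots,k$, replace each ordinary arc $(\alpha,\beta)$ by:

- two new nodes $\xi$ and $\eta$;
- four ordinary arcs $(\alpha,\xi),(\alpha,\eta),(\xi,\beta),(\eta,\beta)$ of size $2^{-j}$;
- one *cross* arc $(\xi,\eta)$ of size $2^{1-j}$.

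The final network is planar and has the stated number of arcs. A circulation at stage $j$ induces one at stage $j-1$, in which each replaced arc carries the total flow through its replacement.

Consider one replacement. In units of $2^{1-j}$, let $g$ be the total flow, $h$ the cross flow, and $g/2+y$ the flow on $(\alpha,\xi)$. The values of $t$ on the four ordinary arcs are

$$g\pm2y,\qquad g\pm2(y-h).$$

Taking $y=h=0$ passes any relative flow unchanged to the next stage. In particular, the return arc and all ordinary arcs can be saturated. Taking $g=0$, $h=1$, $y=1/2$ in a single replacement saturates its cross arc while keeping all $|t_i|\le1$. Hence $B=1$.

The mean square of the four displayed values is

$$g^2+2y^2+2(y-h)^2\ \ge\ g^2+h^2 .$$

Average this over the replacements of each stage and add over the stages. The result is (5.3) with the following weights, all others being zero:

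- $w_i=1$ on the return arc;
- $w_i=4^{1-j}$ on each cross arc of stage $j$;
- $v_i=4^{-k}$ on each final ordinary arc.

Here $\sum w_i=k+1$ and $\sum v_i=1$. Lemma 5.1 and Proposition 5.2 complete the proof. ▲

The second example shows that Theorem 6.2 depends on the network structure.

**7.2 Proposition:** For every power of two $n\ge2$ there is a matrix $A$ with $n$ columns for which the uniform grid has $B=1$ and $\Gamma\ge\frac14\sqrt{n/2}$.

**Proof:** Let $K$ be a Hadamard matrix of order $p=n/2$, and let the circulations be the pairs $(x,y)$ with $y=Kx/p$. Take all $\lambda_i=1$. If $x$ is the $i$th row of $K$, then $y$ is the $i$th unit vector, so $B=1$. The identity $\|y\|^2=\|x\|^2/p$ gives a valid pair with $\sum w_i=p$ and $\sum v_i=1$. Thus $D\ge\sqrt p$, and Proposition 5.2 applies. ▲

## 8. Conclusions

For quadratic costs, minimum cuts determine to within a factor $O(\log^{3/2}n)$ how far the summed interpolation errors can exceed the worst-case gap of a grid. Trimming removes the part of this excess that is due to imbalance. An excess of order $\sqrt{\log n}$ can remain, and for planar networks this is the exact order.

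For nonplanar networks we have not determined the exact order, which lies between $\sqrt{\log n}$ and $\log^{3/2}n$. The results concern worst cases, and no computational experiments on the effect of trimming were made.

## Appendix

The proof of Theorem 6.1 uses two known results. Cycles are simple cycles of the underlying undirected multigraph.

**Theorem** [Seymour 79]: If $\lambda$ is balanced, there are weights $\theta_C\ge0$ on the cycles such that $\sum_{C\ni i}\theta_C=\lambda_i$ for every arc $i$.

The second result is the localization theorem of [Gurel-Gurevich, et al 26]. We include a proof by their heat kernel method for completeness.

**Lemma:** Consider a loopless network with at most $m$ nodes, incidence columns $a_i$, and resistances $R_i>0$. Let $L=\sum_ia_ia_i^T/R_i$ and $H_{ik}=a_i^TL^+a_k$, where $L^+$ is the pseudoinverse. Write $\|y\|_R^2=\sum R_iy_i^2$. Then for $y\ge0$,

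$$\sum_{i,k}y_iy_k|H_{ik}|\le2(\ln m)\,\|y\|_R^2 . \tag{A.1}$$

Consequently, for nonnegative $y,y'$ with disjoint supports,

$$\sum_{i,k}y_iy'_k|H_{ik}|\le2(\ln m)\,\|y\|_R\,\|y'\|_R . \tag{A.2}$$

**Proof:** Since $H_{ik}=0$ for arcs in different components, we may assume that the network is connected. By continuity and scaling, assume $y>0$ and $\|y\|_R^2=1/2$. For each node $j$, let $\mu_j$ be the sum of $R_iy_i^2$ over the incident arcs. Then $\sum\mu_j=1$. Put $M=\operatorname{diag}(\mu)$ and

$$h_s^j=e^{-sM^{-1}L}M^{-1}e_j\qquad(s\ge0),$$

where $e_j$ is the $j$th unit vector. The vector $h_s^j$ is positive for $s>0$, has $\mu$-weighted mean 1, and tends to the constant 1 as $s\to\infty$.

We have $\sum_j\mu_jh_s^j(h_s^j)^T=e^{-2sM^{-1}L}M^{-1}$. Writing $a_k=LL^+a_k$ and integrating gives

$$H_{ik}=2\int_0^\infty\sum_j\mu_j\,(a_i^Th_s^j)(a_k^Th_s^j)\,ds. \tag{A.3}$$

Fix $h=h_s^j$, and put $I(h)=\sum_i(a_i^Th)(a_i^T\ln h)/R_i$. For positive $\alpha,\beta$, the logarithmic mean is at most the arithmetic mean, so

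$$(\alpha-\beta)^2\le(\alpha-\beta)(\ln\alpha-\ln\beta)\,\frac{\alpha+\beta}2 .$$

Apply this at the two ends of each arc. By the Cauchy–Schwarz inequality,

$$\Big(\sum_iy_i|a_i^Th|\Big)^2\le I(h)\cdot\frac12\sum_p\mu_ph(p)=\frac12I(h).$$

The entropy $\sum_p\mu_ph_s^j(p)\ln h_s^j(p)$ has derivative $-I(h_s^j)$, and it decreases from $\ln(1/\mu_j)$ to 0. By (A.3), the left side of (A.1) is therefore at most $\sum_j\mu_j\ln(1/\mu_j)\le\ln m$. This proves (A.1).

For (A.2) with $y,y'\ne0$, apply (A.1) to $y/\|y\|_R+y'/\|y'\|_R$ and keep only the cross terms. ▲

**Proof of Theorem 6.1:** Let $(w,v)$ be a valid pair. By Lemma 5.1, it suffices to prove

$$\sum w_i\le259\,(\ln m)^2\log_2(32n)\sum v_i . \tag{A.4}$$

Increasing $v$ preserves validity, so by a limiting argument we may assume $v>0$.

*Step 1: One size class.* Fix $\tau=2^j$, with $j$ an integer, and define

$$F=\{i:\ \tau/2<\lambda_i\le\tau\},\qquad E=\{i:\ \lambda_i\ge\tau/(4n)\},$$

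$$c_i=\min\{\lambda_i,\tau\},\qquad S_\tau=\sum_{i\in E}v_i\,c_i^2/\lambda_i^2 .$$

Let $N=\{i\in F:\ w_i>v_i\}$ and $U=\sum_{i\in N}(w_i-v_i)$. We shall show that

$$U\le256\,(\ln m)^2S_\tau . \tag{A.5}$$

We may assume that $N$ is not empty. Give the subnetwork with arc set $E$ the positive resistances

$$R_i=(w_i-v_i)/\lambda_i^2\quad(i\in N),\qquad R_i=v_i/\lambda_i^2\quad(i\in E\setminus N).$$

Let $L$ and $H$ be as in the Lemma for this subnetwork. Let $\Pi$ be the $R$-orthogonal projection whose kernel is the space of circulations on $E$. Explicitly, $\Pi=R^{-1}A_E^TL^+A_E$, so that $\langle x,\Pi x'\rangle_R=\sum_{i,k}x_ix'_kH_{ik}$.

*Step 2: Vectors supported on $N$ are far from circulations.* For a circulation $z$ supported on $E$, inequality (5.3) gives

$$\sum_{N}R_iz_i^2\le\sum_{E\setminus N}R_iz_i^2 .$$

So at most half of $\|z\|_R^2$ lies on $N$. If $x$ is supported on $N$, then $z=x-\Pi x$ is such a circulation, and

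$$\|z\|_R^2=\langle x,z\rangle_R\le\|x\|_R\,\|z\|_R/\sqrt2 .$$

Hence $\|z\|_R^2\le\frac12\|x\|_R^2$, and therefore

$$\langle x,\Pi x\rangle_R\ge\tfrac12\|x\|_R^2 . \tag{A.6}$$

*Step 3: Splitting the cycles.* Take Seymour's weights $\theta_C$ for the whole network, and let $\mathcal C$ be the set of cycles contained in $E$. The remaining cycles have total weight at most $\sum_{k\notin E}\lambda_k\le\tau/4$. Thus for $i\in N$,

$$\sum_{C\in\mathcal C,\ C\ni i}\theta_C\ \ge\ \lambda_i-\frac\tau4\ \ge\ \frac{\lambda_i}2\ \ge\ \frac{\lambda_i^2}{2\tau}. \tag{A.7}$$

For $i\in N$ and $k\in E\setminus N$, we also have

$$\sum_{C\ni i,k}\theta_C\ \le\ \min\{\lambda_i,\lambda_k\}\ \le\ c_k\ \le\ \frac2\tau\,\lambda_ic_k . \tag{A.8}$$

For $C\in\mathcal C$, write a unit circulation around $C$ as $x_C+x_C'$, where $x_C$ is supported on $N$ and $x_C'$ on $E\setminus N$. Then $\Pi x_C=-\Pi x'_C$. Using (A.7), (A.6), (A.8) and (A.2) in turn,

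$$\begin{aligned}
\frac U{4\tau}\ &\le\ \frac12\sum_{C\in\mathcal C}\theta_C\|x_C\|_R^2\\
&\le\ -\sum_{C\in\mathcal C}\theta_C\,\langle x_C,\Pi x_C'\rangle_R\\
&\le\ \frac2\tau\sum_{i\in N}\ \sum_{k\in E\setminus N}\lambda_i\,c_k\,|H_{ik}|\\
&\le\ \frac{4\ln m}\tau\sqrt{U S_\tau}.
\end{aligned}$$

The last step uses $\sum_NR_i\lambda_i^2=U$ and $\sum_{E\setminus N}R_kc_k^2\le S_\tau$. This proves (A.5).

*Step 4: Adding the classes.* Since $c_i=\lambda_i$ on $F$, and $m\ge2$,

$$\sum_{i\in F}w_i\ \le\ U+S_\tau\ \le\ 259\,(\ln m)^2S_\tau .$$

The sets $F$ partition the arcs as $\tau$ varies. Arc $i$ contributes to $S_\tau$ only when $\tau\le4n\lambda_i$. The values $\tau<\lambda_i$ contribute at most $\frac43v_i$ in total. At most $\log_2n+3$ values of $\tau$ lie in $[\lambda_i,4n\lambda_i]$, and each contributes $v_i$. Hence

$$\sum_\tau S_\tau\le\log_2(32n)\sum_iv_i ,$$

and (A.4) follows. ▲
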